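# DISCOUNTED MARKOVIAN DECISION PROCESSES WITH COMPACT SETS OF NEARLY OPTIMAL ACTIONS

Claude

*Autonomous unpublished manuscript*

We study Markovian decision processes with Borel state and action spaces, with no continuity condition on the reward or on the law of motion. For a bounded reward and a discount factor less than one, we prove that the optimal return is Borel measurable and that a Borel optimal stationary policy exists, provided that at each state the $\varepsilon$-optimal actions form a compact set for all small $\varepsilon$. A suitable $\sigma$-compactness condition is already enough. For a nonpositive reward, possibly unbounded and undiscounted, the compactness condition suffices when the admissible range of $\varepsilon$ depends measurably on the state. For rewards bounded above, this strictly contains the existence theorems for setwise continuous and for weakly continuous models. In the bounded discounted case the compactness condition is also necessary, for any family of rewards closed under adding a small continuous bonus at one state. For such a family, the existence of optimal policies for each initial state separately already implies the existence of Borel optimal stationary policies.

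**1. Introduction.** A Markovian decision process is given by five objects $S,\{A(s)\},q,r,\beta$. The state space $S$ and the action space $A$ are Borel subsets of Polish spaces, and $A(s)\subset A$ is the set of actions feasible at $s$. The law of motion $q$ and the reward $r$ are Borel measurable, and $\beta$ is the discount factor.

Policies are Borel measurable throughout. Write $I(\pi)(s)$ for the expected total discounted reward of $\pi$ from the state $s$, and $V(s)=\sup_\pi I(\pi)(s)$. We seek a stationary policy whose return is $V$ at every state. Blackwell [2] showed that $V$ need not be Borel measurable, and in that event no policy is optimal.

Furukawa [7, Theorem 4.2] obtained an optimal stationary policy for bounded $r$ and $\beta<1$ under three hypotheses: the $A(s)$ are compact sets, depending measurably on $s$, in a compact subset of $R^n$; $r$ is continuous in the action; and $q$ is setwise continuous in the action. This result was extended by Schäl [13] and by Himmelberg, Parthasarathy and Van Vleck [8]. The most general version known to us is due to Feinberg and Kasyanov [4], who allow noncompact action sets and rewards unbounded below.

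A second line of work assumes joint weak continuity of $q$. It runs from Maitra [11] through [13] to Feinberg, Kasyanov and Zadoianchuk [5]. Neither line contains the other. Both proceed by induction on the horizon, using a selection theorem such as that of Brown and Purves [3] to show that every finite-horizon return is Borel. Freedman [6] treated finite horizons in the same manner under $F_\sigma$ hypotheses.

A different approach, developed by Bertsekas and Shreve [1], admits universally measurable policies. In the discounted and negative cases an optimal stationary policy of that wider kind exists as soon as the supremum in the optimality equation is attained at every state [1, Corollary 9.12.1]. This gives neither a Borel policy nor a Borel return.

Here we show that one condition on the limiting problem can replace all the continuity hypotheses. Put
$$Q(s,a)=r(s,a)+\beta\int_S V\,dq(\cdot\mid s,a),\qquad D_\varepsilon(s)=\{a\in A(s):Q(s,a)\ge V(s)-\varepsilon\}.$$
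Our main results are the following.

1. Let $r$ be bounded and $\beta<1$. If for each $s$ the set $D_\varepsilon(s)$ is compact for all small $\varepsilon>0$, then $V$ is Borel and an optimal stationary policy exists. The meaning of "small" may depend on $s$ in any way. Theorem 4.1 proves this under weaker hypotheses of $\sigma$-compactness.
2. Let $r\le0$ and $\beta\le1$. The same conclusion holds if, at the states where $V$ is finite, $D_\varepsilon(s)$ is compact for $0<\varepsilon<\eta(s)$, where $\eta$ is a positive Borel function (Theorem 4.2). This hypothesis holds in the models of [7], [4] and [5].
3. Let $r$ be bounded and $\beta<1$. Suppose that for each $s$ some policy is optimal for the initial state $s$, and that such a policy still exists after any sufficiently small nonnegative continuous function of the action is added to the reward at $s$. Then the hypothesis of the first result holds (Theorem 5.1). For families of rewards closed under these perturbations we obtain a necessary and sufficient condition (Theorem 5.2).

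These hypotheses concern the optimal return rather than the data, and they are verified one state at a time. Borel measurability is a conclusion, which we have not found in the literature under such hypotheses. It cannot come from the usual induction, since the finite-horizon returns may fail to be Borel at every horizon greater than one (Example 6.1). Instead we replace each step of value iteration by a Borel function lying between $V$ and the result of that step. We make no claim about the policy improvement routine of [7].

Section 2 fixes the notation and the quoted results, and Section 3 contains two selection lemmas. The existence theorems are in Section 4 and the converse is in Section 5. Section 6 gives examples that separate our hypotheses from the earlier ones and show their limits.

**2. Preliminaries.** A *Borel space* is a Borel subset of a Polish space. We assume that
$$K=\{(s,a):s\in S,\ a\in A(s)\}$$
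is Borel in $S\times A$, that $q$ is a Borel stochastic kernel on $S$ given $K$, and that $r$ is a Borel function on $K$. A *selector* is a Borel map $f:S\to A$ whose graph lies in $K$. As usual, we assume that some selector $f_0$ exists.

A policy $\pi=(\pi_1,\pi_2,\dots)$ is a sequence of Borel stochastic kernels that choose a feasible action given the history. The stationary policy that always uses the selector $f$ is written $f^\infty$. The return
$$I(\pi)(s)=E^\pi_s\sum_{n\ge1}\beta^{n-1}r(s_n,a_n)$$
is a Borel function of $s$. We call $\pi$ *optimal for the initial state* $s$ if $I(\pi)(s)=V(s)$. It is *optimal* if $I(\pi)=V$, and *$\varepsilon$-optimal* if $I(\pi)\ge V-\varepsilon$.

Two cases are considered.

- The *bounded case*: $r$ is bounded and $0\le\beta<1$.
- The *negative case*: $-\infty\le r\le0$ and $0\le\beta\le1$, with $0\cdot(-\infty)=0$.

If $\beta<1$, any reward bounded above is brought to the negative case by subtracting a constant.

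We regard $A$ as a Borel subset of the Hilbert cube $Y$, which carries a metric $\rho\le1$. Thus a subset of $A$ is compact exactly when it is closed in $Y$. The empty set counts as compact. For $E\subset X\times Y$, the section at $x$ is written $E_x$ or $E(x)$. We put $\mathbb N=\{0,1,2,\dots\}$.

A set is *coanalytic* if its complement is analytic. Analytic sets are universally measurable, and their class is closed under countable unions, countable intersections and projections. We use three further facts from [9, Sections 14 and 35.A].

PROPOSITION 2.1. *Let $X$ be a Borel space.*

(a) *Every analytic subset of $X$ is the projection of a closed subset of $X\times\mathbb N^{\mathbb N}$.*

(b) (Separation.) *If an analytic set is contained in a coanalytic set, then some Borel set lies between them.*

(c) (Reduction.) *For any sequence of coanalytic sets $C_n$ there are pairwise disjoint coanalytic sets $C_n'\subset C_n$ with the same union.*

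By (b) and (c), a Borel set covered by countably many coanalytic sets $C_n$ can be partitioned into Borel sets $Z_n\subset C_n$. We call this a *subordinate partition*.

A function $w$ is *upper semianalytic* if $\{w>c\}$ is analytic for all real $c$. For such a function on $S$, bounded in the bounded case and nonpositive in the negative case, define
$$Lw(s,a)=r(s,a)+\beta\int_S w\,dq(\cdot\mid s,a),$$
$$Tw(s)=\sup_{a\in A(s)}Lw(s,a),\qquad L_fw(s)=Lw(s,f(s)).$$
Thus $Q=LV$. If $w$ is Borel, so is $Lw$, but $Tw$ need not be.

PROPOSITION 2.2. *The functions $Lw$ and $Tw$ are upper semianalytic. The optimal return $V$ is upper semianalytic and satisfies $TV=V$. In the bounded case $T$ is a contraction of modulus $\beta$ on the bounded upper semianalytic functions, which form a complete space in the supremum norm, and $V$ is its only fixed point there.*

This goes back to Strauch [14]. In the present form it is in [1, Propositions 7.47, 7.48, 9.8 and Corollary 9.4.1], the case $\beta=0$ being immediate. The supremum in [1] runs over universally measurable policies, but it equals ours. Indeed, for a fixed initial state, the kernels of such a policy can be replaced successively by Borel kernels that agree with them almost surely, with $f_0$ used on Borel null sets.

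LEMMA 2.1. *Let $f$ be a selector and $w$ a Borel function on $S$.*

(a) *In the bounded case, if $w$ is bounded and $L_fw\ge w-\varepsilon$ with $\varepsilon\ge0$, then $I(f^\infty)\ge w-\varepsilon/(1-\beta)$.*

(b) *In the negative case, if $w\le0$ and $L_fw\ge w$, then $I(f^\infty)\ge w$.*

(c) *In the bounded case, if some policy is optimal for the initial state $s$, then $D_0(s)\ne\emptyset$.*

PROOF. For (a), iterate the inequality and use $L_f^nw\to I(f^\infty)$. For (b), note that $w\le L_f^nw\le L_f^n0\downarrow I(f^\infty)$.

For (c), conditioning on $(a_1,s_2)$ gives $I(\pi)(s)\le\int Q(s,a)\,d\pi_1(a\mid s)$. Since $Q(s,\cdot)\le V(s)$, the equality $I(\pi)(s)=V(s)$ forces $Q(s,a)=V(s)$ for almost every $a$. ∎

**3. Selection lemmas.** In this section $X$ is a Borel space, $E\subset X\times Y$ is analytic, and $B\subset X\times Y$ is Borel. We fix a countable base $\{U_n\}$ of $Y$.

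The two lemmas are variants of the theorems of Novikov, Kunugui and Arsenin (see [9, Sections 18, 28 and 35]) and of Saint-Raymond [12]. Their effective counterpart is Louveau's separation theorem [10]. We need a form in which nothing is assumed about the set of $x$ at which the hypothesis on the sections holds, so we give direct proofs.

LEMMA 3.1. *Let $P=\{x:\overline{E_x}\subset B_x\}$.*

(a) *The set $P$ is coanalytic. There are analytic sets $J_n\subset X$ such that the compact sets*
$$F_x=Y\setminus\bigcup\{U_n:x\in J_n\}$$
*satisfy $E_x\subset F_x\subset B_x$ for every $x\in P$.*

(b) *If $P=X$, there is a Borel set with compact sections lying between $E$ and $B$.*

PROOF. (a) The sets $M_n=\{x:E_x\cap U_n=\emptyset\}$ are coanalytic, and so are the sets $C_n=M_n\times U_n$. We have
$$\bigcup_nC_n=\{(x,y):y\notin\overline{E_x}\}.$$
Hence $X\setminus P$ is the projection of the complement of $B\cup\bigcup_nC_n$, and is analytic.

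Take $C_n'\subset C_n$ as in Proposition 2.1(c). Let $J_n$ be the projection on $X$ of the analytic set
$$\{(x,y):(x,y)\notin B,\ (x,y)\notin C_m'\text{ for all }m\ne n\}.$$

Fix $x\in P$. If $y\notin B_x$, then $y\notin\overline{E_x}$, so $(x,y)$ belongs to exactly one set $C_m'$. Call its index $n(y)$. Then $x\in J_n$ if and only if $n=n(y)$ for some $y\notin B_x$.

Since $x\in M_{n(y)}$ for each such $y$, we obtain
$$J_n\cap P\subset M_n.\tag{3.1}$$
This gives $E_x\subset F_x$. Since $y\in U_{n(y)}$, no point outside $B_x$ lies in $F_x$.

(b) By (3.1) and separation there are Borel sets $J_n'$ with $J_n\subset J_n'\subset M_n$. The complement of $\bigcup_nJ_n'\times U_n$ has the required properties. ∎

LEMMA 3.2. *There is a coanalytic set $N\subset X$ with the following two properties.*

(i) *If $E_x\neq\emptyset$ and $E_x\subset C\subset B_x$ for some $\sigma$-compact set $C$, then $x\in N$.*

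(ii) *On every Borel set $Z\subset N$ there is a Borel map $f:Z\to Y$ with $f(x)\in B_x$ for all $x\in Z$. In particular, $B_x\ne\emptyset$ for all $x\in N$.*

PROOF. We first treat compact sets $C$. Take $P$, $J_n$ and $F_x$ from Lemma 3.1, and let $H\subset Y$ be closed. By compactness, $F_x\cap H=\emptyset$ if and only if there is a finite set $\Lambda$ of indices with
$$H\subset\bigcup_{n\in\Lambda}U_n\qquad\text{and}\qquad x\in\bigcap_{n\in\Lambda}J_n.$$
It follows that
$$\{x:F_x\cap H\ne\emptyset\}\ \text{ is coanalytic.}\tag{3.2}$$
Thus $N(E)=\{x\in P:F_x\ne\emptyset\}$ is coanalytic. It contains every $x$ with $\emptyset\ne\overline{E_x}\subset B_x$.

Let $Z\subset N(E)$ be Borel. We construct closed sets $Y=H_0(x)\supset H_1(x)\supset\cdots$ for $x\in Z$, such that $H_k(x)$ meets $F_x$ and has diameter at most $2^{-k}$. Each map $H_k(\cdot)$ will take finitely many values, each on a Borel set.

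Given $H_k$ and one of its values $H$, write $H$ as a finite union of closed sets $H^i$ of diameter at most $2^{-k-1}$. By (3.2), the sets $\{x:F_x\cap H^i\ne\emptyset\}$ form a coanalytic cover of $\{x\in Z:H_k(x)=H\}$. Take a subordinate partition, and put $H_{k+1}(x)=H^i$ on its $i$th piece.

Let $f(x)$ be the single point of $\bigcap_kH_k(x)$. Then $f$ is a uniform limit of Borel simple functions. Since $F_x$ is closed, $f(x)\in F_x\subset B_x$. So $N(E)$ has property (ii).

For the general case, write $E$ as the projection of a closed set $\Gamma\subset X\times Y\times\mathbb N^{\mathbb N}$. Let $\{O_j\}$ be a countable base of $Y\times\mathbb N^{\mathbb N}$, and let $E^j$ be the projection of $\Gamma\cap(X\times O_j)$ on $X\times Y$. Each $E^j$ is analytic. Put
$$N=\bigcup_jN(E^j),$$
where the same $B$ is used for every $j$. This set is coanalytic, and (ii) follows by taking a subordinate partition of $Z$.

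To prove (i), suppose that $\emptyset\ne E_x\subset\bigcup_mC_m\subset B_x$ with each $C_m$ compact. The nonempty Polish space $\Gamma_x$ is covered by the closed sets $C_m\times\mathbb N^{\mathbb N}$. By Baire's theorem there are $j$ and $m$ with
$$\emptyset\ne\Gamma_x\cap O_j\subset C_m\times\mathbb N^{\mathbb N}.$$
Then $\emptyset\ne\overline{E^j_x}\subset C_m\subset B_x$, and so $x\in N(E^j)$. ∎

When $E=B$ and all sections are $\sigma$-compact, $N$ is the projection of $B$, which is then both analytic and coanalytic. We recover the Arsenin–Kunugui theorem: *a Borel set with $\sigma$-compact sections has a Borel projection and a Borel selection on that projection.*

**4. Existence of an optimal stationary policy.** We begin with the bounded case. Since $TV=V$, the set $D_\varepsilon(s)$ is nonempty for every $\varepsilon>0$.

ASSUMPTION (I). For each $s\in S$ and $\varepsilon>0$ there are $\delta>0$ and a $\sigma$-compact set $C$ with $D_\delta(s)\subset C\subset D_\varepsilon(s)$.

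ASSUMPTION (II). For each $s\in S$ the set $D_0(s)$ is nonempty and $\sigma$-compact.

The dependence of $\delta$ and $C$ on $s$ is unrestricted. The next lemma is the main step.

LEMMA 4.1. *In the bounded case let Assumption* (I) *hold. For every bounded Borel function $w\ge V$ there is a Borel function $w'$ with*
$$V\le w'\le Tw.$$

PROOF. For rational $c$ and $d$ put
$$B_c=\{(s,a)\in K:Lw(s,a)>c\},\qquad E_d=\{(s,a)\in K:Q(s,a)>d\}.$$
The first set is Borel and the second is analytic. Let $N_{c,d}$ be the coanalytic set that Lemma 3.2 assigns to $E_d$ and $B_c$, and put $N_c=\bigcup_dN_{c,d}$. We claim that
$$\{V>c\}\subset N_c\subset\{Tw>c\}.\tag{4.1}$$

If $s\in N_c$, then $B_c(s)\ne\emptyset$, which gives the second inclusion.

For the first, suppose $V(s)>c$, and choose $\varepsilon>0$ with $V(s)-\varepsilon>c$. Take $\delta$ and $C$ from Assumption (I), and a rational $d$ with $V(s)-\delta<d<V(s)$. Since $Q\le Lw$,
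$$\emptyset\ne E_d(s)\subset D_\delta(s)\subset C\subset D_\varepsilon(s)\subset B_c(s).$$
Hence $s\in N_{c,d}$, and (4.1) is proved.

The set $\{V>c\}$ is analytic and $N_c$ is coanalytic, so some Borel set $Z_c$ lies between them. Define
$$w'(s)=\sup\{c\text{ rational}:s\in Z_c\}.$$
This function is Borel, and (4.1) gives $V\le w'\le Tw$. ∎

THEOREM 4.1. *In the bounded case let Assumption* (I) *hold.*

(a) *The optimal return $V$ is Borel measurable.*

(b) *For every $\varepsilon>0$ there is an $\varepsilon$-optimal stationary policy.*

(c) *If Assumption* (II) *also holds, there is an optimal stationary policy.*

PROOF. (a) Start from the constant $w_0=\sup_sV(s)$. Lemma 4.1 gives bounded Borel functions $w_n$ with $V\le w_{n+1}\le Tw_n$. Then
$$0\le w_{n+1}-V\le Tw_n-TV\le\beta\|w_n-V\|,$$
so $w_n\to V$ uniformly.

(b) By (a), $Q$ is Borel, and so is the graph of each map $s\mapsto D_\delta(s)$. Put $\varepsilon'=(1-\beta)\varepsilon$. For $k\ge1$ apply Lemma 3.2, with $E$ the graph of $D_{1/k}$ and $B$ the graph of $D_{\varepsilon'}$. By Assumption (I), the resulting coanalytic sets cover $S$.

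A subordinate partition and Lemma 3.2(ii) yield a selector $f$ with $f(s)\in D_{\varepsilon'}(s)$ for all $s$. Thus $L_fV\ge V-\varepsilon'$, and Lemma 2.1(a) gives $I(f^\infty)\ge V-\varepsilon$.

(c) The graph of $D_0$ is Borel and has nonempty $\sigma$-compact sections. So there is a selector $f$ with $L_fV=V$, and Lemma 2.1(a) gives $I(f^\infty)=V$. ∎

We say that $q$ is *setwise continuous in the action* if $q(B\mid s,\cdot)$ is continuous for every Borel set $B$. In that case $\int w\,dq(\cdot\mid s,a)$ is continuous in $a$ for every bounded universally measurable $w$. To see this along a sequence $a_k\to a$, replace $w$ by a Borel function equal to it almost everywhere for the countably many measures involved, and approximate uniformly by simple functions.

COROLLARY 4.1. *In the bounded case, suppose that for each $s$ there is $\eta>0$ for which one of the following holds.*

(i) *$D_\varepsilon(s)$ is compact for $0<\varepsilon<\eta$.*

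(ii) *$D_\eta(s)$ is countable and $D_0(s)$ is nonempty.*

(iii) *$D_\eta(s)$ lies in a compact subset of $A(s)$ on which $r(s,\cdot)$ is upper semicontinuous and $q(\cdot\mid s,\cdot)$ is setwise continuous.*

*Then $V$ is Borel and an optimal stationary policy exists.*

PROOF. Under (i), the set $D_0(s)=\bigcap_{0<\varepsilon<\eta}D_\varepsilon(s)$ is nonempty and compact, so Assumptions (I) and (II) hold at $s$. Under (ii) they hold because countable sets are $\sigma$-compact. Under (iii), $Q(s,\cdot)$ is upper semicontinuous on the given compact set, and (i) follows. ∎

Furukawa's Theorem 4.2 is the instance of (iii) in which the compact set is $A(s)\subset R^n$ and $r(s,\cdot)$ is continuous. In (iii) nothing is required of the actions outside the compact set, and that set need not depend measurably on $s$.

In the negative case there is no contraction to use. We replace it by a decreasing family of compact sets.

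ASSUMPTION (III). There is a Borel function $\eta:S\to(0,\infty)$ such that $D_\varepsilon(s)$ is compact whenever $V(s)>-\infty$ and $0<\varepsilon<\eta(s)$.

THEOREM 4.2. *In the negative case let Assumption* (III) *hold. Then $V$ is Borel measurable and an optimal stationary policy exists.*

PROOF. Throughout, $c$ and $d$ are rational. The set
$$E_c=\{(s,a)\in K:Q(s,a)\ge c\}$$
is analytic. Its section $E_c(s)$ is compact whenever $c>V(s)-\eta(s)$. Indeed, it is empty if $c>V(s)$, and otherwise it equals $D_\varepsilon(s)$ with $0\le\varepsilon<\eta(s)$. The case $\varepsilon=0$ is covered because $D_0(s)$ is the intersection of the others.

We define Borel functions $0=w_0\ge w_1\ge\cdots\ge V$ inductively. Given $w_n$, let
$$S_{n,c}=\{s:c>w_n(s)-\eta(s)\}.$$
This is a Borel set. For $s\in S_{n,c}$ the section $E_c(s)$ is compact, and $Lw_n(s,\cdot)\ge Q(s,\cdot)\ge c$ on it. Lemma 3.1(b), applied with $X=S_{n,c}$, gives a Borel set $F_{n,c}$ with compact sections such that
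$$E_c(s)\subset F_{n,c}(s)\subset\{a\in A(s):Lw_n(s,a)\ge c\},\qquad s\in S_{n,c}.\tag{4.2}$$
For $s\notin S_{n,c}$ put $F_{n,c}(s)=Y$. Define
$$G_{n,c}=\bigcap\{F_{m,d}:m\le n,\ d\le c\}.$$
These sets are Borel, have compact sections, and decrease in both $n$ and $c$. Also $E_c\subset G_{n,c}$, because $E_c\subset E_d$ for $d\le c$. Now put
$$w_{n+1}(s)=\min\bigl(w_n(s),\ \inf\{c:G_{n,c}(s)=\emptyset\}\bigr).\tag{4.3}$$
The projection of $G_{n,c}$ is Borel, so $w_{n+1}$ is Borel. If $G_{n,c}(s)=\emptyset$, then $E_c(s)=\emptyset$, and hence $V(s)=TV(s)\le c$. Therefore $w_{n+1}\ge V$, and the induction continues.

Let $w=\lim_nw_n$ and $S'=\{w>-\infty\}$. For $s\in S'$ put
$$G(s)=\bigcap\{G_{n,c}(s):n\ge0,\ c<w(s)\}.$$
Each set on the right is nonempty by (4.3), since $c<w_{n+1}(s)$. These compact sets are directed downward, so $G(s)$ is nonempty and compact. The graph of $G$ is Borel. Choose a Borel map $f$ on $S'$ with $f(s)\in G(s)$, and set $f=f_0$ off $S'$.

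Fix $s\in S'$ and $c$ with $w(s)-\eta(s)<c<w(s)$. For all large $n$ we have $s\in S_{n,c}$. By (4.2), $f(s)\in A(s)$ and $Lw_n(s,f(s))\ge c$. Monotone convergence gives $L_fw(s)\ge c$. Letting $c\uparrow w(s)$, we get $L_fw(s)\ge w(s)$.

The same inequality is trivial off $S'$. Thus $f$ is a selector with $L_fw\ge w$, and Lemma 2.1(b) gives
$$I(f^\infty)\ge w\ge V\ge I(f^\infty).$$
So $V=w$ is Borel and $f^\infty$ is optimal. ∎

REMARK. In the negative case, the hypotheses of [4] and of [5] read as follows.

(S) For each $s$, the sets $\{a\in A(s):r(s,a)\ge c\}$, $c$ real, are compact, and $q$ is setwise continuous in the action.

(W) On $K$, the reward $r$ is upper semicontinuous and $q$ is weakly continuous. Moreover, if $s_k\to s$ and $r(s_k,a_k)$ is bounded below, then $\{a_k\}$ has a limit point in $A(s)$.

Under (S), the function $\int V\,dq(\cdot\mid s,a)$ is the infimum over $m$ of the functions $\int\max(V,-m)\,dq(\cdot\mid s,a)$, which are continuous in $a$. It is therefore nonpositive and upper semicontinuous in $a$. Hence every set $\{a:Q(s,a)\ge c\}$ is compact. Under (W) the same compactness is given by [5, Lemma 3.3(b) and Theorem 4.1(i)].

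In either case Assumption (III) holds with $\eta\equiv1$. Example 6.1 shows that the converse fails.

**5. Necessity of the compactness condition.** This section concerns the bounded case. No compactness of the sets $A(s)$ and no continuity of $r$ or $q$ is assumed.

DEFINITION 5.1. An *$\eta$-bonus* is a continuous function $\varphi:A\to[0,\eta]$. The reward $r^{s,\varphi}$ equals $r(s,a)+\varphi(a)$ at the state $s$, and equals $r$ at all other states. The state $s$ is *stable with margin* $\eta>0$ if, for every $\eta$-bonus $\varphi$, the process with reward $r^{s,\varphi}$ has a policy that is optimal for the initial state $s$.

The policy in this definition may depend on $s$ and $\varphi$ in an arbitrary way. We need an elementary perturbation lemma, of a kind familiar in variational analysis.

LEMMA 5.1. *Let $g:Y\to(0,\infty]$ be any function, and let $\eta>0$. Suppose that $\inf_Y(g-\varphi)>0$ for every continuous $\varphi:Y\to[0,\eta]$ with $\varphi<g$ everywhere. Then $h=\min(g,\eta)$ is lower semicontinuous.*

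PROOF. Suppose that $h$ is not lower semicontinuous at $y_0$. For $\lambda>0$ put
$$\omega(\lambda)=\inf\{h(y):\rho(y,y_0)\le\lambda\}.$$
Then $\omega$ is nonincreasing, and $m=\omega(0+)<h(y_0)$. Define $\varphi(y_0)=m$, and
$$\varphi(y)=\frac1{\lambda(1+\lambda)}\int_\lambda^{2\lambda}\omega(u)\,du\qquad\text{when }\lambda=\rho(y,y_0)>0.$$
This function is continuous and has values in $[0,\eta]$. For $y\ne y_0$ we have $\varphi(y)\le h(y)/(1+\lambda)<g(y)$, and $\varphi(y_0)<g(y_0)$.

There are points $y_k\to y_0$ with $h(y_k)\to m$. Since $m<\eta$, also $g(y_k)\to m$. Then $g(y_k)-\varphi(y_k)\to0$, contrary to the hypothesis. ∎

THEOREM 5.1. *In the bounded case, if $s$ is stable with margin $\eta$, then $D_\varepsilon(s)$ is compact for $0\le\varepsilon<\eta$. Consequently, if every state is stable with some margin, then $V$ is Borel and an optimal stationary policy exists.*

PROOF. A bonus at $s$ changes the optimal return at the other states as well. To control this change, we prescribe the new return at $s$ first and choose the bonus afterwards.

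For $t>0$, let $T_tw$ equal $V(s)+t$ at $s$ and equal $Tw$ elsewhere. This is a contraction on the bounded upper semianalytic functions. Let $V_t$ be its fixed point. Since
$$\|V_t-V\|\le\max(t,\beta\|V_t-V\|),$$
we have $\|V_t-V\|\le t$. For $a\in A(s)$ put
$$g_t(a)=V(s)+t-LV_t(s,a),\qquad g_0(a)=V(s)-Q(s,a),$$
and give both functions the value $+\infty$ on $Y\setminus A(s)$. On $A(s)$ we have $g_0\ge0$ and $|g_t-g_0-t|\le\beta t$. Hence, on $A(s)$,
$$g_t\ge(1-\beta)t>0\qquad\text{and}\qquad|g_t-g_0|\le2t.\tag{5.1}$$

We verify the hypothesis of Lemma 5.1 for $g_t$. Suppose that a continuous $\varphi:Y\to[0,\eta]$ satisfies $\varphi<g_t$ everywhere and $\inf(g_t-\varphi)=0$. Its restriction to $A$ is an $\eta$-bonus, and
$$\sup_{a\in A(s)}\bigl[LV_t(s,a)+\varphi(a)\bigr]=V(s)+t=V_t(s),\tag{5.2}$$
where the supremum is not attained.

At every other state $V_t=TV_t$. So $V_t$ satisfies the optimality equation for the reward $r^{s,\varphi}$, and by Proposition 2.2 it is the optimal return for that reward. By (5.2) and Lemma 2.1(c), that process has no policy optimal for the initial state $s$. This contradicts stability.

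Thus $\min(g_t,\eta)$ is lower semicontinuous on $Y$ for every $t>0$. By (5.1) these functions converge uniformly to $\min(g_0,\eta)$ as $t\downarrow0$, so the limit is lower semicontinuous too. For $0\le\varepsilon<\eta$, the set
$$D_\varepsilon(s)=\{y\in Y:\min(g_0(y),\eta)\le\varepsilon\}$$
is therefore closed in $Y$, and hence compact. The last assertion follows from Corollary 4.1(i). ∎

DEFINITION 5.2. A family $\mathscr R$ of bounded Borel rewards is *closed under small bonuses* if, for each $r\in\mathscr R$ and $s\in S$, there is $\eta>0$ such that $r^{s,\varphi}\in\mathscr R$ for every $\eta$-bonus $\varphi$.

The usual families have this property. Examples are the bounded Borel rewards continuous in the action, those upper semicontinuous in the action, and the bounded rewards upper semicontinuous on $K$.

THEOREM 5.2. *Fix $S$, $\{A(s)\}$, $q$ and $\beta<1$, and let $\mathscr R$ be closed under small bonuses. The following statements are equivalent.*

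(a) *For each $r\in\mathscr R$ and each $s$, some policy is optimal for the initial state $s$.*

(b) *For each $r\in\mathscr R$ and each $s$, the set $D_\varepsilon(s)$ is compact for all sufficiently small $\varepsilon>0$.*

(c) *For each $r\in\mathscr R$ there is an optimal stationary policy.*

PROOF. Under (a), every state is stable for every $r\in\mathscr R$, so Theorem 5.1 gives (b). Corollary 4.1(i) shows that (b) implies (c). Clearly (c) implies (a). ∎

Thus, in the bounded case, any existence theorem that covers a family closed under small bonuses covers only processes that satisfy condition (i) of Corollary 4.1.

**6. Examples.** The first example separates our hypotheses from the earlier ones.

EXAMPLE 6.1. Let $0<\beta<1$, and let $B\subset[0,1]^2$ be a Borel set whose projection $B^*$ on the first axis is not Borel. The states are the points $x$, $(x,a,1)$ and $(x,a,2)$, with $x,a\in[0,1]$.

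At $x$ one chooses $a\in[0,1]$, receives $0$, and moves to $(x,a,1)$. The other states have a single action. At $(x,a,1)$ one receives $1_B(x,a)$ and moves to $(x,a,2)$. That state is absorbing, with reward $-(1-\beta)\beta^{-1}1_B(x,a)$ per stage.

Here $Q(x,a)=0$ for all $a$, so all the sets $D_\varepsilon$ are compact. On the other hand,
$$T^n0(x)=\beta^{n-1}1_{B^*}(x),\qquad n\ge2,$$
which is not Borel. Under (S) or (W) all finite-horizon returns are Borel. Hence, even after a constant is subtracted from $r$, no choice of topologies with the given Borel sets makes this process satisfy (S) or (W).

For two of the remaining examples we use trees. The trees on $\mathbb N$ form a compact metric space, and the set of trees with an infinite branch is not Borel [9, 27.1]. A tree with an infinite branch has a lexicographically least one.

For $x\in\mathbb N^{\mathbb N}$, let $\iota(x)$ be the number whose binary expansion consists of $x_1$ ones, a zero, $x_2$ ones, a zero, and so on. The map $\iota$ is continuous, and it carries the lexicographic order isomorphically onto $[0,1)$. For a finite sequence $u$ put $\iota(u)=\iota(u00\cdots)$.

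EXAMPLE 6.2. *Assumption* (I) *cannot be dropped from Theorem 4.1.* Let $\beta<1$. The state is a tree $\tau$ and never changes, and $A(\tau)=[0,1]$. Put $r(\tau,a)=-a$ if $a=1$ or if $a=\iota(x)$ for an infinite branch $x$ of $\tau$. Otherwise put $r(\tau,a)=-2$. This reward is Borel.

Each state has exactly one optimal action. It is the image under $\iota$ of the least infinite branch if there is one, and it is $1$ otherwise. So Assumption (II) holds, and each initial state has an optimal policy. But $(1-\beta)V(\tau)>-1$ exactly when $\tau$ has an infinite branch. Thus $V$ is not Borel, and no policy is optimal. This also shows that in Theorem 5.1 one cannot dispense with the bonuses.

EXAMPLE 6.3. *Assumption* (II) *cannot be weakened to $D_0(s)\ne\emptyset$.* There is a closed subset of $\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ with nonempty sections and no Borel selection [9, 18.17]. Identify the second factor with the irrationals in $[0,1]$. This gives a set $G=\bigcap_{n\ge1}O_n$ in $\mathbb N^{\mathbb N}\times[0,1]$ with the same two properties, where each $O_n$ is open.

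Take $S=\mathbb N^{\mathbb N}$, $A(s)=[0,1]$, $\beta<1$ and $r=\sum_n2^{-n}1_{O_n}$, and let the state never change. Then $V(s)-Q(s,a)=1-r(s,a)$. The set $\{a:r(s,a)>1-\varepsilon\}$ is open, hence $\sigma$-compact, and it lies between $D_{\varepsilon/2}(s)$ and $D_\varepsilon(s)$. So Assumption (I) holds. Also $D_0(s)=G_s\ne\emptyset$. An optimal stationary policy would be a Borel selection of $G$, so there is none.

EXAMPLE 6.4. *In Theorem 4.2 the function $\eta$ cannot be arbitrary.* Let $0<\beta\le1$. The states are the pairs $(\tau,u)$, where $\tau$ is a tree and $u$ is a finite sequence of length $|u|$, together with an absorbing state of reward zero.

If $u\in\tau$, one chooses $k\in\mathbb N$, receives $-\beta^{-|u|}(\iota(uk)-\iota(u))$, and moves to $(\tau,uk)$. If $u\notin\tau$, there is a single action, which yields $-2\beta^{-|u|}$ and leads to the absorbing state.

Fix $u\in\tau$, and multiply all returns from $(\tau,u)$ by $\beta^{|u|}$. A play that follows an infinite branch $x$ then yields $\iota(u)-\iota(x)$. A play that first leaves $\tau$ at $v$ yields $\iota(u)-\iota(v)-2$.

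Suppose that some infinite branch extends $u$, and that the least such branch $x$ extends $uk$. Then $k$ is optimal. Every smaller action loses at least $1$, and every larger action loses at least $\iota(u(k+1))-\iota(x)>0$. If no infinite branch extends $u$, then $0$ is optimal, and every other action loses at least $\iota(u1)-\iota(u)>0$.

So at every state $D_\varepsilon$ is a single point for all small $\varepsilon$. Nevertheless $V(\tau,\emptyset)>-1$ exactly when $\tau$ has an infinite branch. Hence $V$ is not Borel, and no policy is optimal.

Since the action space is countable, the example also shows that compactness cannot be replaced by $\sigma$-compactness in Assumption (III). For $\beta<1$ it shows that Theorem 4.1 does not extend to all rewards that are merely bounded above.
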